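# Stabilization of hyperbolic systems of unknown length by domain extension: the limits of linear time-invariant control

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider one-dimensional linear hyperbolic systems that are measured and actuated at one end through their characteristic variables, and that may be anti-damped everywhere else. The controller continues the plant to a half-line. Suppose that the medium ranges over a family closed under concatenation, and the far reflection matrix over a compact set with nonempty interior. Then the extension achieves the best worst-case exponential rate among all proper linear time-invariant controllers. For constant coefficients satisfying an irreducibility assumption, this remains true with a known reflection, and the best rate of finite-dimensional controllers is also determined. With constant coefficients, irreducibility and an uncertain reflection, two thresholds on the rate separate three regimes: the least controller order is bounded, it is proportional to the length, or no controller exists for long plants. We exhibit a $3\times3$ system for which the extension is the only controller in this class that stabilizes every length.

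## I. Introduction

Pipes, drill strings and transmission lines are modeled by hyperbolic Partial Differential Equations (PDEs) that can often be reached at one end only. When the model is known, backstepping handles both boundary anti-damping [2] and in-domain couplings [3], whereas static feedback may fail beyond a critical length [4], [5]. When the model is uncertain, the available results mostly concern a particular design, such as observer-based backstepping under small changes of the speeds [6] or structured $H_\infty$ controllers [7].

Barreau, Gouaisbaut and Seuret [1] took another route for the anti-damped string. Their controller is a second string glued to the actuated end, and it tolerates errors on the speed and on the anti-damping. They suggested trying the idea on other PDEs and on cascades. (A domain extension is also outlined in [8], as a step of a multi-dimensional backstepping design.) Three questions arise. Which systems can an extension stabilize? Can another controller do better on an uncertain plant? Is an infinite-dimensional controller ever necessary?

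We answer them for linear time-invariant (LTI) controllers and $n\times n$ hyperbolic systems whose length is not bounded in advance. For constant coefficients, an unknown length amounts to an unknown common factor in the wave speeds.

- **Theorem 1** treats any family of media closed under concatenation, with an uncertain reflection. Every semi-infinite medium built from the family is an optimal controller. In the worst case, knowing the actual medium and its length does not improve the rate.
- **Theorem 2** treats irreducible constant coefficients and a known reflection. The best length-independent rate is the half-line rate $\alpha_\infty$. For finite-dimensional controllers, and more generally for transfer functions meromorphic on $\mathbb C$, it is $\max(\alpha_\infty,\alpha_{\rm abs})$, where $\alpha_{\rm abs}$ is the abscissa of the absolute spectrum.
- **Theorem 3** treats the same media with an uncertain reflection. A rate strictly between $\alpha_\infty$ and $\alpha_{\rm abs}$ costs a controller order proportional to the length, even if the length is known.

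Several ingredients are classical. The extension realizes a transparent boundary condition [9], as wave-absorbing controllers do [10]. The half-line rate comes from the theory of absolute instability [11], [12]. Kulikovskii [13] and Sandstede and Scheel [14] showed that, for fixed generic boundary conditions, eigenvalues on long intervals accumulate on the absolute spectrum. Its relation to pointwise growth is studied in [15], [16]. These works are the closest to ours, but they do not optimize the boundary condition, and their genericity assumptions exclude the controllers that matter here. To our knowledge, the lower bounds against all LTI controllers, the linear growth of the order and the uniqueness example are new. The proofs borrow Tannenbaum's slit-plane argument for gain margins [17] and a normal-family argument that Sokal used for zeros of exponential sums [18].

Section II states the problem. Section III introduces the controller and proves its optimality. Section IV studies constant coefficients and finite-dimensional controllers, and Section V gives two examples.

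**Notations:** We write $\mathbb C_\alpha=\{\operatorname{Re}s>\alpha\}$, and $H^\infty_\alpha$ for the bounded holomorphic matrix functions on $\mathbb C_\alpha$. A function is identified with its holomorphic continuation to a larger half-plane. We set $\|f\|_\alpha=\|e^{-\alpha t}f\|_{L^2(0,\infty)}$, and $\hat f$ is the Laplace transform. The positive constants $c,C$ in estimates may change from line to line.

## II. Problem Statement

Let $m,k\ge1$, $n=m+k$ and $y=(y_+,y_-)\in\mathbb R^m\times\mathbb R^k$. The plant is
$$
\begin{cases}
y_t+\Lambda(x)y_x=M(x)y, & x\in(0,L),\\
y_+(0,t)=Qy_-(0,t)+d(t),\\
y_-(L,t)=w(t)+d_a(t),\\
z(t)=y_+(L,t)+d_m(t),\\
y(\cdot,0)=y^0\in L^2(0,L).
\end{cases}\tag{1}
$$
Here $w$ is the control, $z$ is the measurement, and $d,d_a,d_m$ are disturbances. The coefficients are real and measurable. The matrix $\Lambda=\operatorname{diag}(\Lambda_+,-\Lambda_-)$ is diagonal, the diagonal entries of $\Lambda_\pm$ lie in a fixed interval $[\underline c,\bar c]\subset(0,\infty)$, and $\|M(x)\|\le\bar M$. No dissipativity is assumed on $M$ or on $Q\in\mathbb R^{m\times k}$.

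The triple $\mu=(L,\Lambda,M)$ is called a *medium*. We allow $L=\infty$, in which case the two equations at $x=L$ are dropped. The concatenation $\mu\mu'$ places $\mu'$ to the right of $\mu$.

The string of [1], $u_{tt}=c_1^2u_{xx}$ with $u_x(0,t)=gu_t(0,t)$, corresponds to
$$y_\pm=u_t\mp c_1u_x,\qquad M=0,\qquad Q=\frac{1-c_1g}{1+c_1g}.$$
Using characteristic variables as input and output presumes that the impedance at the actuated end is known.

A *controller* is a real LTI system $\hat w=K(s)\hat z$, initially at rest, that is proper in the sense that $K\in H^\infty_\beta$ for some $\beta$. It may be unstable and of infinite dimension. The *order* of a rational $K$ is its McMillan degree.

**Definition 1.** The closed loop has **rate** $\alpha\in\mathbb R$ if there is $C$ such that, for all data,
$$
\sup_{t\ge0}e^{-\alpha t}\|y(\cdot,t)\|_{L^2}+\|y(0,\cdot)\|_\alpha+\|y(L,\cdot)\|_\alpha\le C\big(\|y^0\|_{L^2}+\|(d,d_a,d_m)\|_\alpha\big).
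$$
The controller **stabilizes** the plant if the closed loop has a negative rate.

The constant $C$ may depend on the plant, and in particular on $L$. We look for the lowest rate that one controller can give to a whole family of plants.

## III. Controller Design

For a semi-infinite medium $\tilde\mu=(\infty,\tilde\Lambda,\tilde M)$, the *extension by $\tilde\mu$* is
$$
\begin{cases}
v_t+\tilde\Lambda(x)v_x=\tilde M(x)v, & x>0,\\
v_+(0,t)=z(t),\quad w(t)=v_-(0,t),\\
v(\cdot,0)=0.
\end{cases}\tag{2}
$$
When $d_a=d_m=0$, the closed loop (1)–(2) is the half-line system with medium $\mu\tilde\mu$.

### A. Existence and uniqueness

Let $\Gamma$ denote the closed-loop transfer function from $d$ to $y_-(0,\cdot)$. Let $\Gamma_\infty$ denote the same transfer function for a semi-infinite medium.

**Proposition 1.** *The half-line system is well posed. Every closed loop is well posed and has some rate. Both $\Gamma$ and $\Gamma_\infty$ tend to zero uniformly as $\operatorname{Re}s\to\infty$. If the two media agree on $(0,L)$, then $e^{2Ls/\bar c}(\Gamma-\Gamma_\infty)$ is bounded on some right half-plane.*

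**Proof.** Open-loop solutions are constructed as usual along characteristics. Let $\theta$ be a Lipschitz weight, bounded above and below by positive constants, and set
$$\mathcal E=\int_0^L\big(y_+^\top\Lambda_+^{-1}y_++\theta\,y_-^\top\Lambda_-^{-1}y_-\big)dx.$$
Integration by parts gives
$$
\dot{\mathcal E}\le C_\theta\mathcal E+|y_+(0)|^2-\theta(0)|y_-(0)|^2-|y_+(L)|^2+\theta(L)|y_-(L)|^2,\tag{3}
$$
without the last two terms if $L=\infty$. Take $\theta(0)=2\|Q\|^2+\varepsilon^{-2}$ and $\theta(L)=\varepsilon^2$. For $2\sigma\ge C_\theta$,
$$
\varepsilon^{-2}\|y_-(0,\cdot)\|_\sigma^2+\|y_+(L,\cdot)\|_\sigma^2\le\mathcal E(0)+2\|d\|_\sigma^2+\varepsilon^2\|y_-(L,\cdot)\|_\sigma^2,
$$
and $e^{-2\sigma t}\mathcal E(t)$ obeys the same bound. For small $\varepsilon$ and large $\sigma$, the small-gain theorem closes the loop. The gain from $d$ to $y_-(0,\cdot)$ is then at most $\sqrt2\,\varepsilon$.

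Finally, let both systems be driven from rest by $d$ alone. By finite propagation speed and causality, both solutions vanish at $x=L$ until time $L/\bar c$. They therefore agree at $x=0$ until time $2L/\bar c$, which is the last claim. ∎

The transfer function of (2) is $\Gamma_\infty$ for the medium $\tilde\mu$ and $Q=0$. Hence (2) is a controller in our sense.

Let $T(x,s)$ solve $T_x=AT$ with $T(0,s)=I$, where $A=\Lambda^{-1}(M-sI)$. Set
$$
B=\begin{bmatrix}Q\\ I_k\end{bmatrix},\qquad R=\begin{bmatrix}-\Gamma& I_k+\Gamma Q\end{bmatrix},\qquad\text{so that } RB=I_k.
$$
When only $d$ acts, $\hat y(0)=(\hat d+Q\Gamma\hat d,\Gamma\hat d)$ ranges over $\ker R$, and $\hat y(L)$ lies in the graph of $K$. Both spaces have dimension $m$. Thus, for large $\operatorname{Re}s$,
$$
\ker R(s)=T(L,s)^{-1}\operatorname{graph}K(s).\tag{4}
$$

**Proposition 2.** *A closed loop has rate $\alpha$ if and only if $\Gamma\in H^\infty_\alpha$.*

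**Proof.** A causal time-invariant operator that is bounded for $\|\cdot\|_\alpha$ has its transfer function in $H^\infty_\alpha$. This gives necessity.

For sufficiency, put $f_x(s)=\int_0^xT^{-1}\Lambda^{-1}y^0\,dx'$. Variation of constants and (4) give, for large $\operatorname{Re}s$,
$$
\hat y(x)=T(x)\big(\hat y(0)+f_x\big),\qquad
\hat y_-(0)=-R\Big[(\hat d,0)+f_L+T(L)^{-1}(\hat d_m,-\hat d_a)\Big].\tag{5}
$$
The Hermitian part of $A$ does not depend on $\operatorname{Im}s$, so
$$
\|T(x,s)^{\pm1}\|\le e^{x(|\operatorname{Re}s|+\bar M)/\underline c}.\tag{6}
$$

Apply the first identity of (5), and (3) with $\theta=1$, to the solution on $(0,x)$ with zero incoming boundary data. This bounds the $L^2$ norm of $f_x$ on one vertical line by $C\|y^0\|$, uniformly in $x$. Since $f_x$ is entire of exponential type at most $L/\underline c$, the Paley–Wiener theorem extends the bound uniformly to the vertical lines of any bounded strip.

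If $\Gamma\in H^\infty_\alpha$, then (5) continues $\hat y(0)$, $\hat y(L)$ and the $L^2(0,L)$-valued function $\hat y$ to $\mathbb C_\alpha$. Their $L^2$ norms on vertical lines are bounded by the data. This follows from (5)–(6) in a bounded strip, and from Proposition 1 to the right of it. Hence the weighted norms of the two traces and of $\|y(\cdot,t)\|_{L^2}$ are bounded by the data. Multiplying (3) by $e^{-2\alpha t}$ and integrating bounds the supremum in Definition 1. ∎

**Definition 2.** The **half-line rate** of a semi-infinite medium $\mu$ is
$$\alpha_\infty(\mu,Q)=\inf\{\alpha:\Gamma_\infty\in H^\infty_\alpha\}\in[-\infty,\infty).$$

By Proposition 2, the closed loop (1)–(2) has every rate $\alpha>\alpha_\infty(\mu\tilde\mu,Q)$.

*Remark 1.* Moving the interface to the right shows that $v$ has the same rate on every bounded interval. Its total energy need not decay, since waves may be amplified as they travel away.

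### B. Main theorem

The first step shows that every robust controller of a long plant has to imitate the half-line.

**Lemma 1.** *Let $\mu$ be a semi-infinite medium, let $Q_0$ be an interior point of $\mathcal Q\subset\mathbb R^{m\times k}$, and let $L_j\to\infty$. Suppose that $K_j$ gives rate $\alpha$ to the restriction of $\mu$ to $(0,L_j)$, for all $Q\in\mathcal Q$. Then $\alpha_\infty(\mu,Q)\le\alpha$ for all $Q\in\mathcal Q$. Moreover, for $Q=Q_0$ and every compact $S\subset\mathbb C_\alpha$, there are $c,C>0$ such that*
$$
\|\Gamma_j-\Gamma_\infty\|\le Ce^{-cL_j}\quad\text{on }S.\tag{7}
$$

**Proof.** Transfer functions without a superscript refer to $Q_0$. For $Q=Q_0+\delta$ we have $\Gamma_j^Q=(I-\Gamma_j\delta)^{-1}\Gamma_j$, and therefore
$$(I-\Gamma_j\delta)(I+\Gamma_j^Q\delta)=I.$$
So $\det(I-\Gamma_j\delta)$ has no zero in $\mathbb C_\alpha$ when $Q\in\mathcal Q$. Let $\delta$ have a single nonzero entry, ranging over a small interval $[-\varepsilon,\varepsilon]$. We find that every entry $\gamma_j$ of $\Gamma_j$ maps $\mathbb C_\alpha$ into
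$$\Omega=\mathbb C\setminus\{x\in\mathbb R:|x|\ge1/\varepsilon\}.$$
Let $\phi$ map $\Omega$ conformally onto the unit disc.

Fix $\beta>\alpha$ such that $\|\Gamma_\infty\|\le1/(2\varepsilon)$ on $\mathbb C_\beta$. Let $\gamma_\infty$ be the corresponding entry of $\Gamma_\infty$, and put $h_j=\phi(\gamma_j)-\phi(\gamma_\infty)$. Then $|h_j|\le2$ on $\mathbb C_\beta$. By Proposition 1, $e^{2L_j(s-\beta)/\bar c}h_j$ is bounded there, with a bound that may depend on $K_j$. The maximum principle for bounded functions on a half-plane removes this dependence:
$$|h_j(s)|\le2e^{-2L_j(\operatorname{Re}s-\beta)/\bar c}.$$
For large $j$ it follows that, on $\mathbb C_{\beta+1}$,
$$|\phi(\gamma_j)|\le r<1,\qquad|\gamma_j-\gamma_\infty|\le Ce^{-2L_j/\bar c}.$$

Let $\alpha'>\alpha$. In the hyperbolic metric of $\mathbb C_\alpha$, the points of $\mathbb C_{\alpha'}$ are at bounded distance from $\mathbb C_{\beta+1}$. By the Schwarz–Pick lemma, $|\phi(\gamma_j)|\le r'<1$ on $\mathbb C_{\alpha'}$. So the $\Gamma_j$ are uniformly bounded on that half-plane. Vitali's theorem gives $\Gamma_\infty\in H^\infty_{\alpha'}$, and the three-lines theorem gives (7).

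Now take any $Q=Q_0+\delta\in\mathcal Q$ and set $\psi=\det(I-\Gamma_\infty\delta)$. This function tends to $1$ uniformly as $\operatorname{Re}s\to\infty$. By Hurwitz's theorem it has no zero in $\mathbb C_\alpha$, and $|\psi|<C$ on $\mathbb C_{\alpha'}$. Harnack's inequality for $\log(C/|\psi|)$ bounds $|\psi|$ from below on $\mathbb C_{\alpha''}$, for every $\alpha''>\alpha'$. Hence $\Gamma_\infty^Q=(I-\Gamma_\infty\delta)^{-1}\Gamma_\infty$ belongs to $H^\infty_{\alpha''}$, and $\alpha''$ can be taken arbitrarily close to $\alpha$. ∎

Let $\mathcal M$ be a nonempty family of finite media that is closed under concatenation. Let $\mathcal M_\infty$ be the set of concatenations $\mu_1\mu_2\cdots$ of its members with infinite total length. Examples are all lengths of one homogeneous medium, all cascades built from a list of subsystems, and all media whose coefficients take their values in a given set.

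**Theorem 1.** *Let $\mathcal Q\subset\mathbb R^{m\times k}$ be compact with nonempty interior, and set*
$$\alpha^\star=\sup\{\alpha_\infty(\mu,Q):\mu\in\mathcal M_\infty,\ Q\in\mathcal Q\}.$$

1. *For any $\tilde\mu\in\mathcal M_\infty$, the extension by $\tilde\mu$ gives every rate $\alpha>\alpha^\star$ to every plant in $\mathcal M\times\mathcal Q$.*
2. *If $\alpha<\alpha^\star$, there is a medium $\mu\in\mathcal M$ to which no controller gives rate $\alpha$ for all $Q\in\mathcal Q$.*

**Proof.** The first item follows from Proposition 2, because $\mu\tilde\mu\in\mathcal M_\infty$ for every $\mu\in\mathcal M$. For the second, choose $\mu_1\mu_2\cdots\in\mathcal M_\infty$ and $Q\in\mathcal Q$ with half-line rate greater than $\alpha$. The media $\mu_1\cdots\mu_j$ belong to $\mathcal M$. By Lemma 1, only finitely many of them admit such a controller. ∎

*Remark 2.* Suppose that each medium of $\mathcal M$ has its own controller with rate $\alpha$ for all $Q\in\mathcal Q$. Then a single extension gives all these plants every rate above $\alpha$. It requires no synthesis and does not depend on $\mathcal Q$.

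## IV. Robustness Analysis and Controller Order

From now on $\Lambda$ and $M$ are constant, so $T(x,s)=e^{xA(s)}$. The extension uses the same coefficients. Its transfer function is denoted by $K_\infty$, and the corresponding matrix $R$ by $R_\infty$. We omit $\mu$ and write $\alpha_\infty(\mathcal Q)=\sup_{Q\in\mathcal Q}\alpha_\infty(Q)$.

### A. Two thresholds

The matrix $A(s)/s$ is an analytic perturbation of $-\Lambda^{-1}$. By analytic block diagonalization [19, Ch. II], there is $U(s)=I+O(1/s)$, holomorphic near infinity, such that
$$
U^{-1}AU=\bigoplus_\lambda\lambda^{-1}\big(M_\lambda-sI+O(1/s)\big).\tag{8}
$$
Here $\lambda$ runs over the distinct diagonal entries of $\Lambda$, and $M_\lambda$ is the corresponding diagonal block of $M$.

Let $E(s)$ be the invariant subspace of the blocks with $\lambda>0$. For large $\operatorname{Re}s$ it is the stable subspace of $A(s)$, so
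$$E=\operatorname{graph}K_\infty=\ker R_\infty.$$
Thus $K_\infty$ and $\Gamma_\infty=(I-K_\infty Q)^{-1}K_\infty$ are algebraic, holomorphic at infinity, and zero there. Consequently, $\alpha_\infty(Q)\le\alpha$ if and only if $\Gamma_\infty$ continues holomorphically to $\mathbb C_\alpha$.

The continuation can fail in two ways. Either $E$ has a branch point, which is a pinched double root in the sense of [11], [12]. Or $E$ meets the range of $B$, which gives a mode of the uncontrolled boundary.

Order the eigenvalues of $A(s)$ so that $\operatorname{Re}\nu_1\ge\dots\ge\operatorname{Re}\nu_n$. The second threshold is the abscissa of the absolute spectrum [14]:
$$\alpha_{\rm abs}=\sup\{\operatorname{Re}s:\operatorname{Re}\nu_k(s)=\operatorname{Re}\nu_{k+1}(s)\}.$$
Where $\operatorname{Re}\nu_k>\operatorname{Re}\nu_{k+1}$, let $P(s)$ be the spectral projection associated with $\nu_1,\dots,\nu_k$.

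Let $\mathcal A(s)$ be the $k$-th additive compound of $A(s)$, of size $\kappa=\binom nk$. Its eigenvalues are the sums $\nu_{i_1}+\dots+\nu_{i_k}$ with $i_1<\dots<i_k$, and $e^{\ell\mathcal A}$ is the matrix of $k\times k$ minors of $e^{\ell A}$. Some of the lower bounds use the following assumption.

**(I)** The polynomial $\det(\eta I-\mathcal A(s))$ is irreducible in $\mathbb C[s,\eta]$.

For $k=1$, this says that the dispersion relation is irreducible. For general $k$, it holds if analytic continuation permutes the $n$ roots in all possible ways. Indeed, the $\kappa$ sums are then permuted transitively, and they are distinct because the largest one is simple for large real $s$.

### B. Finite-dimensional synthesis

**Lemma 2.** *Let $\mathcal Q$ be nonempty and compact, and let $\alpha>\alpha_\infty(\mathcal Q)$. For each $L$, a rational controller of order at most $C(1+L)$ gives rate $\alpha$ for all lengths $\ell\le L$ and all $Q\in\mathcal Q$. If also $\alpha>\alpha_{\rm abs}$, one rational controller does so for all lengths.*

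**Proof.** The function $K_\infty=\Gamma_\infty(I+Q\Gamma_\infty)^{-1}$ is meromorphic near $\overline{\mathbb C}_\alpha$ and holomorphic at infinity. Subtract its principal parts at its finitely many poles in $\overline{\mathbb C}_\alpha$. In the variable $(s-\alpha-1)/(s-\alpha+1)$, the remainder is holomorphic near the closed unit disc. Truncating its Taylor series gives real proper rational controllers $K^N$, of order at most $kN+C$, with
$$\|K^N-K_\infty\|_{H^\infty_\alpha}\le Ce^{-cN}.$$

Let $W_\ell$ be the transfer function from $d_a$ to $z$ for length $\ell$ and controller $K_\infty$. By the small-gain theorem, $K^N$ gives rate $\alpha$ as soon as
$$\|W_\ell\|_{H^\infty_\alpha}\,\|K^N-K_\infty\|_{H^\infty_\alpha}<1.$$
Since $W_\ell$ is bounded on a slightly larger half-plane, it suffices to estimate it on the line $\operatorname{Re}s=\alpha$. By (5), it is a block of $e^{\ell A}BR_\infty e^{-\ell A}$.

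The $H^\infty_\alpha$ norm of $R_\infty$ is locally bounded in $Q$ by the small-gain theorem, hence bounded on $\mathcal Q$. So (6) gives $\|W_\ell\|\le Ce^{C\ell}$. Taking $N$ proportional to $1+L$ proves the first claim.

Assume now that $\alpha>\alpha_{\rm abs}$. The identities $R_\infty P=R_\infty$ and $PBR_\infty=P$ hold for large $\operatorname{Re}s$, and on the line by continuation. Therefore
$$e^{\ell A}BR_\infty e^{-\ell A}=P+e^{\ell A}(I-P)\,BR_\infty\,Pe^{-\ell A}.$$
It remains to bound $\|P\|$ and $\|e^{\ell A}(I-P)\|\,\|e^{-\ell A}P\|$ on the line, uniformly in $\ell\ge0$. On bounded segments this follows from the spectral gap and compactness.

Fix $\alpha'\in(\alpha_{\rm abs},\alpha)$. For large $|s|$ with $\operatorname{Re}s\ge\alpha'$, continuation shows that $P$ is the projection on the blocks of (8) with $\lambda<0$. Let $s\to\infty$ along $\operatorname{Re}s=\alpha'$. We obtain a real number $\tau$ such that the eigenvalues of $(M_\lambda-\alpha'I)/\lambda$ have real parts at most $\tau$ when $\lambda>0$, and at least $\tau$ when $\lambda<0$.

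Replacing $\alpha'$ by $\alpha$ makes these inequalities strict. The scalar $-i\operatorname{Im}s/\lambda$ does not affect the norm of the exponential of a block, and the term $O(1/s)$ is absorbed by the strict inequalities. Hence, for large $|s|$ on the line,
$$\|e^{\ell A}(I-P)\|\le Ce^{\tau\ell},\qquad\|e^{-\ell A}P\|\le Ce^{-\tau\ell}.$$
So $W_\ell$ is bounded independently of $\ell$ and $Q$, and one $N$ suffices. ∎

### C. Obstructions

When $Q$ is known, the slit of Lemma 1 is not available. The next result shows that varying the length has the same effect. No bound on the closed loop that is uniform in the length is assumed.

**Proposition 3.** *Let $A(s)$ be any polynomial $n\times n$ matrix satisfying (I), and let $B$ be a constant $n\times k$ matrix. Let $R$ be a holomorphic $k\times n$ matrix on $\mathbb C_\alpha$ such that*
$$\Delta_\ell=\det(Re^{\ell A}B)$$
*has no zero in $\mathbb C_\alpha$, for every $\ell\ge0$. Suppose that $\operatorname{Re}\nu_k>\operatorname{Re}\nu_{k+1}$ and $\det(RPB)\ne0$ at some $s_0\in\mathbb C_\alpha$. Then*
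$$R_\ell=(Re^{\ell A}B)^{-1}Re^{\ell A}$$
*converges as $\ell\to\infty$, exponentially fast on each compact subset of $\mathbb C_\alpha$. Near $s_0$, the limit has kernel $\ker P$.*

**Proof.** Let $\rho$ be the row of maximal minors of $R$, and $b$ the column of maximal minors of $B$. By the Cauchy–Binet formula, $\Delta_\ell=\rho e^{\ell\mathcal A}b$.

On a small closed disc $D$ around $s_0$, the sum $\eta_0=\nu_1+\dots+\nu_k$ is a simple eigenvalue of $\mathcal A$ whose real part is strictly the largest. So, on $D$, the row
$$\gamma_\ell=e^{-\ell\eta_0}\rho e^{\ell\mathcal A}$$
converges to the row of minors of $RP$, and $\partial_\ell\gamma_\ell=O(e^{-c\ell})$. In particular $\gamma_\ell b\to\det(RPB)\neq0$ on $D$.

*Step 1: continuation of $\eta_0$.* The functions $\ell^{-1}\log|\Delta_\ell|$, $\ell\ge1$, are harmonic on $\mathbb C_\alpha$ and locally uniformly bounded above. They converge to $\operatorname{Re}\eta_0$ on $D$. By Harnack's inequality and unique continuation, they converge locally uniformly on $\mathbb C_\alpha$. The half-plane is simply connected, so $\eta_0$ continues to a holomorphic function whose real part is this limit. Thus $\gamma_\ell$ is defined on all of $\mathbb C_\alpha$.

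*Step 2: a subexponential bound.* For each fixed $t\ge0$, Step 1 gives, locally uniformly,
$$|\gamma_\ell e^{t\mathcal A}b|=|e^{-\ell\eta_0}\Delta_{\ell+t}|=e^{o(\ell)}.$$
By (I) and Gauss's lemma, $\mathcal A$ has no nontrivial invariant subspace over $\mathbb C(s)$. Hence $b$ is a cyclic vector of $\mathcal A(s_1)$ for some $s_1$. Choose $t_1,\dots,t_\kappa\ge0$ such that the vectors $e^{t_i\mathcal A}b$ form a basis at $s_1$. They then form a basis outside a discrete set. So $\|\gamma_\ell\|\le e^{o(\ell)}$ on circles in $\mathbb C_\alpha$ that avoid this set. By the maximum principle, the same holds on every compact subset of $\mathbb C_\alpha$.

*Step 3: convergence.* We use the two-constants theorem [20]. For each compact $S\subset\mathbb C_\alpha$, there are a compact $S'\subset\mathbb C_\alpha$ and $\vartheta\in(0,1)$ such that every holomorphic $h$ satisfies
$$\max_S|h|\le(\max_D|h|)^{\vartheta}(\max_{S'}|h|)^{1-\vartheta}.$$
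Apply this to the entries of $\partial_\ell\gamma_\ell=\gamma_\ell(\mathcal A-\eta_0I)$. They are $O(e^{-c\ell})$ on $D$ and at most $e^{o(\ell)}$ on $S'$, hence exponentially small on $S$. So $\gamma_\ell$ converges exponentially to some $\gamma_\infty$. By Hurwitz's theorem, $\gamma_\infty b$ has no zero.

The minors $\gamma_\ell/(\gamma_\ell b)$ of $R_\ell$ therefore converge exponentially. Let $B^{ij}$ be $B$ with its $i$-th column replaced by the $j$-th coordinate vector. Since $R_\ell B=I$, the entry $(i,j)$ of $R_\ell$ equals $\det(R_\ell B^{ij})$, which is linear in these minors. Hence $R_\ell$ converges exponentially, and its limit on $D$ is $(RPB)^{-1}RP$. ∎

*Remark 3.* Proposition 3 does not use hyperbolicity. It applies to parabolic or dispersive equations that satisfy its hypotheses once written as first-order systems in $x$. The limit is the transparent boundary condition, and its characteristic function $e^{\ell\eta_0}$ has no zero in $\mathbb C_\alpha$. For such equations, this is a statement about poles only.

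The next lemma gives the cost of imitating the half-line.

**Lemma 3.** *Assume (I), fix $Q$, and let $\alpha_\infty(Q)\le\alpha<\alpha_{\rm abs}$. Suppose that $K_j$ gives rate $\alpha$ at length $L_j\to\infty$, and that (7) holds on every compact subset of $\mathbb C_\alpha$. Then the $K_j$ cannot all equal one function meromorphic on $\mathbb C$. If they are rational of orders $N_j$, then $\liminf N_j/L_j>0$.*

**Proof.** Let $X$ be the compact Riemann surface of the curve $\det(\eta I-\mathcal A(s))=0$. By (I), it is connected, and the eigenvalues of $\mathcal A(s)$ are simple outside a finite set. Let $e$ be a column of the adjugate of $\eta I-\mathcal A(s)$ that is not identically zero on $X$. Then $\mathcal Ae=\eta e$, the vector $e$ is holomorphic on $X'=X\setminus\{s=\infty\}$, and $e=O(|s|^\kappa)$ at infinity.

Let $\rho_j$ be the row of maximal minors of $[-K_j\ \ I]$, multiplied by a nonzero entire function that clears its poles. In the rational case, take the characteristic polynomial of a minimal realization. Then $\rho_j$ is polynomial of degree at most $N_j$. Put $f_j=\rho_je$, a holomorphic function on $X'$.

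Let $g_j$ and $g_\infty$ be the rows of minors of $[-\Gamma_j\ \ I+\Gamma_jQ]$ and of $R_\infty$, and let $b$ be the column of minors of $B$. By (4) and continuation, $\rho_je^{L_j\mathcal A}=\psi_jg_j$ on $\mathbb C_\alpha$, where $\psi_j=\rho_je^{L_j\mathcal A}b\not\equiv0$. Hence, above $\mathbb C_\alpha$,
$$
f_j\exp(L_j\eta)=\psi_j\,g_je.\tag{9}
$$
Since $E$ is invariant under $A$, we also have $g_\infty\mathcal A=\eta_0g_\infty$, with $\eta_0=g_\infty\mathcal Ab$ holomorphic on $\mathbb C_\alpha$.

Choose $s_1\in\mathbb C_\alpha$ with $\operatorname{Re}\nu_k(s_1)=\operatorname{Re}\nu_{k+1}(s_1)$. By (7), $g_j-g_\infty=O(e^{-2cL_j})$ near $s_1$, for some fixed $c>0$. At $s_1$, the largest real part of an eigenvalue of $\mathcal A$ is attained at least twice. So this neighborhood contains a closed disc $D$ above which the eigenvalues are simple, the vector $e$ does not vanish, and some branch $\eta_1\ne\eta_0$ satisfies $\operatorname{Re}(\eta_1-\eta_0)\ge-c$.

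Let $D_0,D_1\subset X'$ be the corresponding lifts of $D$. The function $g_\infty e$ vanishes on $D_1$ and has no zero on $D_0$. Comparing (9) on the two lifts gives, for large $j$,
$$
f_j\not\equiv0,\qquad\max_{D_1}|f_j|\le C\exp(-cL_j)\max_{D_0}|f_j|.\tag{10}
$$
If $f_j$ does not depend on $j$, it must vanish on $D_1$, hence on the connected surface $X'$. This contradiction proves the first claim.

For the second, we use the Bernstein–Walsh argument. Let $G$ be harmonic on $X'\setminus D_1$, zero on $\partial D_1$, and equal to $\log|s|+O(1)$ at infinity. It is a finite sum of Green functions of $X\setminus D_1$. The function $\log|f_j|-(N_j+\kappa)G$ is subharmonic and bounded above on $X'\setminus D_1$. The maximum principle yields
$$\max_{D_0}|f_j|\le\exp\big((N_j+\kappa)\max_{D_0}G\big)\max_{D_1}|f_j|.$$
Together with (10), this gives $(N_j+\kappa)\max_{D_0}G\ge cL_j-C$. ∎

### D. Optimal rate and optimal order

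**Theorem 2.** *Assume (I), and fix $Q$ and $L_0>0$. Consider the infimum of the rates that one controller can give to all lengths $L\ge L_0$.*

1. *Over all controllers, it equals $\alpha_\infty(Q)$. The extension gives every larger rate to all lengths.*
2. *Over rational controllers, and also over controllers meromorphic on $\mathbb C$, it equals $\max(\alpha_\infty(Q),\alpha_{\rm abs})$.*

**Proof.** The upper bounds are Proposition 2 and Lemma 2.

Suppose that $K$ gives rate $\alpha$ to all $L\ge L_0$, and let $R^{(L)}$ be the corresponding matrices $R$. They are holomorphic on $\mathbb C_\alpha$. By (4), $R^{(L_0)}e^{\ell A}$ and $R^{(L_0+\ell)}$ have the same kernel for large $\operatorname{Re}s$. By continuation,
$$
R^{(L_0)}e^{\ell A}=\big(R^{(L_0)}e^{\ell A}B\big)R^{(L_0+\ell)}\quad\text{on }\mathbb C_\alpha.\tag{11}
$$
The left-hand side has rank $k$, so the factor in parentheses is invertible everywhere.

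As $s\to+\infty$, we have $R^{(L_0)}\to[0\ \ I]$ and $P\to\operatorname{diag}(0,I)$, so $R^{(L_0)}PB\to I$. Proposition 3 thus applies with $s_0$ large and real. It shows that $R^{(L)}$ converges exponentially on compact subsets of $\mathbb C_\alpha$. Near $s_0$, the limit has kernel $E$ and is a left inverse of $B$, so it equals $R_\infty$.

Hence $\Gamma_\infty$ is holomorphic on $\mathbb C_\alpha$, which means that $\alpha\ge\alpha_\infty(Q)$, and (7) holds. If $K$ is meromorphic on $\mathbb C$, Lemma 3 then excludes $\alpha<\alpha_{\rm abs}$. ∎

The meromorphic class includes controllers with finitely many bounded delays, and extensions of finite length such as the one in [1]. The lower bound for this class parallels [14], with (I) replacing the genericity of the boundary conditions.

**Theorem 3.** *Let $\mathcal Q$ be compact with nonempty interior. Let $N_\alpha(L)$ be the least order of a rational controller that gives rate $\alpha$ at length $L$ for all $Q\in\mathcal Q$.*

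1. *If $\alpha>\max(\alpha_\infty(\mathcal Q),\alpha_{\rm abs})$, then $N_\alpha$ is bounded.*
2. *If $\alpha_\infty(\mathcal Q)<\alpha<\alpha_{\rm abs}$ and (I) holds, then $cL\le N_\alpha(L)\le CL$ for all large $L$.*
3. *If $\alpha<\alpha_\infty(\mathcal Q)$, then for all large $L$ no such controller exists, even of infinite dimension.*

*The upper bounds are achieved by controllers that also work for all shorter lengths.*

**Proof.** The upper bounds are Lemma 2, and the third item is Lemma 1. If the lower bound in the second item failed, there would be $L_j\to\infty$ with $N_\alpha(L_j)/L_j\to0$. By Lemma 1, the corresponding controllers would satisfy (7) at an interior point of $\mathcal Q$. This contradicts Lemma 3. ∎

*Remark 4.* The optimality of the extension can fail if both (I) and the uncertainty on $Q$ are dropped. Take $\Lambda=\operatorname{diag}(1,-1)$, $M=\left[\begin{smallmatrix}0&0\\1&0\end{smallmatrix}\right]$ and $Q=0$. Then $\Gamma_\infty=1/(2s)$, whereas $K=0$ gives $\Gamma=(1-e^{-2Ls})/(2s)$ and hence every rate.

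## V. Examples

### A. Anti-damped wave equation with friction

Consider $u_{tt}+2au_t=u_{xx}$ with $u_x(0,t)=gu_t(0,t)$, where $g<0$ and $g\ne-1$. In the variables $y_\pm=u_t\mp u_x$, we find
$$K_\infty=\frac{s-\nu}{s+\nu},\qquad\Gamma_\infty=\frac{(1+g)(s-\nu)}{2(\nu+gs)},\qquad\nu=\sqrt{s^2+2as}.$$

For $a=0$ we get $\Gamma_\infty=0$ and $\alpha_\infty=-\infty$. This is the string of [1] with a matched damper.

For $a\ne0$, assumption (I) holds. The branch points are $0$ and $-2a$. The only possible pole to their right is $2a/(g^2-1)$, and it is a pole whenever it lies there. By Theorem 2, the best length-independent rate is
$$\max\Big\{0,\ -2a,\ \frac{2a}{g^2-1}\Big\}.$$
In particular, let $g<-1$. Without friction, one controller stabilizes every length. With any friction $a>0$, however small, no controller does.

### B. A system for which the extension is the only solution

Take $m=2$, $k=1$, any $q\le-1$, and
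$$
\begin{cases}
(\partial_t+\partial_x)y_1=y_2,\qquad(\partial_t+\partial_x)y_2=y_3,\\
(\partial_t-\partial_x)y_3=3y_1-5y_2+\tfrac14y_3,\\
y_1(0,t)=q\,y_3(0,t),\qquad y_2(0,t)=0.
\end{cases}\tag{12}
$$

**Proposition 4.** *The extension gives (12) every rate $\alpha>-7/48$, for all lengths. Any controller that gives a rate $\alpha<1/8$ to all sufficiently large lengths equals $K_\infty$. In particular, exactly one controller stabilizes every length, and it is not meromorphic on $\mathbb C$.*

**Proof.** Put $\xi=s+\nu$. The eigenvectors of $A(s)$ are $(1,\xi,\xi^2)$, and the dispersion relation is
$$2s=\varphi(\xi):=\xi+\frac14-\frac5\xi+\frac3{\xi^2}.$$
After multiplication by $\xi^2$, it has degree one in $s$, with coprime coefficients in $\mathbb C[\xi]$. So (I) holds.

The critical points of $\varphi$ solve $(\xi-1)(\xi^2+\xi+6)=0$. At these points $\varphi=\frac14+\frac32\xi-\frac5{2\xi}$. Its real part is $-3/4$ at $\xi=1$, and $-7/24$ at the other two. Hence the three roots $\xi_0,\xi_1,\xi_2$ are distinct, nonzero and holomorphic on $\mathbb C_{-7/48}$. Label them so that
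$$\xi_0=2s-\tfrac14+O(1/s),\qquad\xi_1,\xi_2\to0\quad\text{as }|s|\to\infty.$$

Write $e_i=(1,\xi_i,\xi_i^2)$. Then $E=\operatorname{span}(e_1,e_2)$, and Vieta's formulas give
$$K_\infty=\Big[\frac3{\xi_0}\quad\frac3{\xi_0^2}-\frac5{\xi_0}\Big].$$
A zero of $1-K_\infty Q$ would require $\xi_0=3q$. Since $\varphi$ increases on $(-\infty,0)$, this would give $2s=\varphi(3q)\le\varphi(-3)=-3/4$, which is outside the half-plane. So $\alpha_\infty(Q)\le-7/48$.

Now suppose that $K$ gives a rate $\alpha<1/8$ to all $L\ge L_0$. We may assume $\alpha\ge0$. The proof of Theorem 2 shows that $R^{(L)}\to R_\infty$ on $\mathbb C_\alpha$. Also $R_\infty e_1=R_\infty e_2=0$ and $R_\infty e_0\ne0$. By (11), for $i=1,2$,
$$\exp\big(\ell(\xi_i-\xi_0)\big)\frac{R^{(L_0)}e_i}{R^{(L_0)}e_0}=\frac{R^{(L_0+\ell)}e_i}{R^{(L_0+\ell)}e_0}\longrightarrow0.$$
Take $\operatorname{Re}s\in(\alpha,1/8)$ and $\operatorname{Im}s$ large. Near such a point, both $\operatorname{Re}\xi_1$ and $\operatorname{Re}\xi_2$ exceed $\operatorname{Re}\xi_0$. So $R^{(L_0)}e_1=R^{(L_0)}e_2=0$ there, and hence on all of $\mathbb C_\alpha$. By (4), the graph of $K$ is $e^{L_0A}E=E$, that is, $K=K_\infty$.

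Finally, move to the right from such a point. Eventually $\xi_0$ has the largest real part, so the absolute spectrum is crossed on the way. Thus $\alpha_{\rm abs}\ge1/8$, and Theorem 2 shows that $K_\infty$ is not meromorphic on $\mathbb C$. ∎

Here $K_\infty$ is itself stable: it is the convolution with an exponentially decaying kernel. If $\mathcal Q$ is a small closed ball around $(q,0)^\top$, the small-gain theorem gives $\alpha_\infty(\mathcal Q)<0$. By Theorem 3, the least order of a controller that stabilizes length $L$ for all $Q\in\mathcal Q$ then lies between $cL$ and $CL$ for large $L$.

## VI. Conclusion

Extending the domain, proposed in [1] for one string, gives the best worst-case rate of LTI boundary control for hyperbolic systems of arbitrary length. This holds for families closed under concatenation when the far reflection is uncertain, and for irreducible homogeneous media when it is known. For the latter, the half-line rate limits all controllers, and the absolute spectrum further limits finite-dimensional ones. Between the two thresholds, a single controller for all lengths must have infinite dimension, and the extension can be the only one.

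We have not treated rates equal to a threshold, uncertain loop delays, or time-varying and nonlinear controllers. The exact constant in the linear growth of the order also remains open.

## References

[1] M. Barreau, F. Gouaisbaut, A. Seuret. Stabilization of an unstable wave equation using an infinite dimensional dynamic controller. arXiv:1807.08999, 2018.

[2] A. Smyshlyaev, M. Krstic. Boundary control of an anti-stable wave equation with anti-damping on the uncontrolled boundary. *Systems Control Lett.* 58, 2009.

[3] L. Hu, F. Di Meglio, R. Vazquez, M. Krstic. Control of homodirectional and general heterodirectional linear coupled hyperbolic PDEs. arXiv:1504.07491, 2015.

[4] G. Bastin, J.-M. Coron. *Stability and Boundary Stabilization of 1-D Hyperbolic Systems*. Birkhäuser, 2016.

[5] X. Huang, Z. Wang, S. Zhou. The dichotomy property in stabilizability of $2\times2$ linear hyperbolic systems. arXiv:2308.09235, 2023.

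[6] G. Bastin, J.-M. Coron, A. Hayat. A necessary and sufficient robustness condition for boundary observer-controllers that stabilize $2\times2$ hyperbolic systems. Preprint, 2025.

[7] P. Apkarian, D. Noll. Boundary feedback control of an anti-stable wave equation. arXiv:2002.07567, 2020.

[8] R. Vazquez. Backstepping control laws for higher-dimensional PDEs: spatial invariance and domain extension methods. arXiv:2503.00225, 2025.

[9] B. Engquist, A. Majda. Absorbing boundary conditions for the numerical simulation of waves. *Math. Comp.* 31, 1977.

[10] D. Martinec, I. Herman, Z. Hurák, M. Šebek. Wave-absorbing vehicular platoon controller. *Eur. J. Control* 20, 2014.

[11] R. J. Briggs. *Electron-Stream Interaction with Plasmas*. MIT Press, 1964.

[12] M. Holzer, A. Scheel. Criteria for pointwise growth and their role in invasion processes. *J. Nonlinear Sci.* 24, 2014.

[13] A. G. Kulikovskii. On the stability of homogeneous states. *J. Appl. Math. Mech.* 30, 1966.

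[14] B. Sandstede, A. Scheel. Absolute and convective instabilities of waves on unbounded and large bounded domains. *Physica D* 145, 2000.

[15] G. Faye, M. Holzer, A. Scheel, L. Siemer. Invasion into remnant instability: a case study of front dynamics. *Indiana Univ. Math. J.* 71, 2022.

[16] M. Avery, C. Dedina, A. Smith, A. Scheel. Instability in large bounded domains: branched versus unbranched resonances. arXiv:2009.07904, 2020.

[17] A. Tannenbaum. Feedback stabilization of linear dynamical plants with uncertainty in the gain factor. *Int. J. Control* 32, 1980.

[18] A. D. Sokal. Chromatic roots are dense in the whole complex plane. *Combin. Probab. Comput.* 13, 2004.

[19] T. Kato. *Perturbation Theory for Linear Operators*. Springer, 1966.

[20] T. Ransford. *Potential Theory in the Complex Plane*. Cambridge University Press, 1995.
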